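\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\alg}{\ensuremath{\mathrm{ActiveBNSL}}}
\newcommand{\score}{\mathcal{S}}
\newcommand{\escore}{\hat{\mathcal{S}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Obs}{\mathrm{Observe}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Analysis of Active Structure Learning\\ of Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ben-David and Sabato on learning a Bayesian network over $d$ variables when each sample reveals only a few of them. The theorem states that on stable distributions their algorithm, \alg, can save a factor of $\widetilde{\Omega}(d^3)$ in samples over uniform sampling. One short lemma replaces five lemmas of the original proof and its use of the Verma--Pearl characterization of Markov equivalence. We obtain an explicit bound for every initial accuracy of the algorithm. It yields the full theorem when the algorithm starts at a constant accuracy, and we show that the theorem fails for the initial accuracy printed in the original listing. We also give a short proof that the noisy-copy construction of the same authors is stable, with a better stability margin.
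\end{abstract}

\section{Introduction}\label{sec:intro}

In this work, we revisit the problem of finding a nearly optimal Bayesian network with $d$ variables and in-degree at most $k$, when the learner chooses $k+1$ variables to see in each sample. \citet{BS22}, henceforth BS, introduced this problem and the algorithm \alg, which fixes parent sets one at a time and stops sampling sets of variables whose parents are all fixed. Their main result (BS, Theorem~5) concerns \emph{stable} distributions, in which the structure on some $v$ variables is determined, up to Markov equivalence, with a score margin $\gamma$. It states that an $\epsilon$-optimal structure is then found, with probability $1-\delta$, using
\begin{equation}\label{eq:main}
\widetilde{O}\left(\left(\frac{d^2v^{k+1}}{\gamma^2}+\frac{d^k(d-v)^3}{\epsilon^2}\right)k\log(1/\delta)\right)
\end{equation}
samples. This can be smaller than the cost of uniform sampling by a factor of $\widetilde{\Omega}(d^3)$.

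The main step is to show that the parents of these $v$ variables are fixed early. BS do so through five lemmas (6--9 and 11). They introduce a gap for each parent set, describe both parts of an optimal graph, compare a nearly optimal graph with it part by part, and match skeletons and v-structures. We instead compare a nearly optimal graph with the graphs that agree with it outside the $v$ variables. The outside part then cancels from the score, and it is a common factor in the distributions that these graphs describe. Nothing needs to be proved about it, and the whole step takes two paragraphs (Lemma~\ref{lem:early}). We also replace the round-by-round sample count with a split into two phases. The only theorem used without proof, beyond textbook facts on entropy, is McDiarmid's inequality.

One correction is needed. The listing in BS starts at accuracy $\epsilon_1=\epsilon$. Its first round alone then costs $\Omega(d^{k+1}/\epsilon^2)$ samples, and Eq.~(\ref{eq:main}) is false for that choice. We therefore treat $\epsilon_1$ as an input. Our bound covers every $\epsilon_1\geq\epsilon$, including the printed value. It gives Eq.~(\ref{eq:main}) for all $v$, $\gamma$ and $\epsilon$, with a choice of $\epsilon_1$ that requires no knowledge of $\gamma$ or of the $v$ variables.

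\paragraph{Paper structure}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:setting} fixes notation. Sections~\ref{sec:naive} and~\ref{sec:alg} recall the two algorithms. Section~\ref{sec:correct} proves correctness, and Section~\ref{sec:sample} proves the main theorem. Section~\ref{sec:class}, which the main theorem does not use, treats the noisy-copy construction. Section~\ref{sec:discussion} is a discussion, and a standard entropy estimate is proved in the appendix.

\section{Related work}\label{sec:related}

The model, the algorithms, the notion of stability and the noisy-copy construction are due to BS. We know of no other proof of their theorem, and we refer throughout to the arXiv text of their paper. We retain two ideas from their proof: the invariant that the accepted parent sets extend to an optimal graph, and the exchange of parent sets between an optimal graph and a nearly optimal one.

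That Markov equivalence survives the replacement of an ancestral subgraph by an equivalent one is known. \citet{BD15} call this operation ancestral insertion, and BS derive the fact from the theorem of \citet{VP91}. Here it is read off a product formula.

Sampling in rounds and retiring settled options goes back to elimination algorithms for bandits \citep[e.g.,][]{EMM06}. \citet{BS22b} carried the acceptance scheme of \alg\ over to combinatorial pure exploration, where Markov equivalence plays no role. Our entropy estimate combines the concentration argument of \citet{AK01} with the bias bound of \citet{Pan03}.

\section{Setting and Notation}\label{sec:setting}

Let $\mathbf{X}=(X_1,\ldots,X_d)$ be a random vector whose coordinates take at most $M\geq2$ values each, and let $1\leq k<d$. We identify variables with their indices in $[d]:=\{1,\ldots,d\}$. A sample reveals a chosen set of $k+1$ coordinates of a fresh copy of $\mathbf{X}$. As in BS, asymptotic statements treat $k$ and $M$ as constants. They assume $\delta\leq1/2$, and a tilde hides factors that are polylogarithmic in $d$, $1/\epsilon$, $1/\gamma$ and $\log(1/\delta)$.

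A \emph{family} $f=\langle i,\Pi\rangle$ consists of a child $i$ and a set $\Pi\subseteq[d]\setminus\{i\}$ of at most $k$ parents. Its entropy is $H(f):=H(X_i\mid X_\Pi)\in[0,\log M]$. The set $\cF$ of all families has size at most $d^{k+1}$. A \emph{structure on $V\subseteq[d]$} is a directed acyclic graph on $V$ with in-degree at most $k$, viewed as the set of its families. If $V$ is not mentioned, it is $[d]$. The \emph{score} of a structure is
\[
\score(G):=-\sum_{f\in G}H(f).
\]
The largest score of a structure on $[d]$ is denoted $\score^*$, and structures attaining it are \emph{optimal}.

The \emph{model} $\cP(G)$ is the set of distributions, on arbitrary finite alphabets, of the form $\prod_{\langle i,\Pi\rangle\in G}q_i(x_i\mid x_\Pi)$, where the $q_i$ are conditional distributions. Two structures are \emph{(Markov) equivalent} if they have the same model. This is the same as inducing the same conditional independences: a model determines the independences that hold throughout it, and by the chain rule they determine the model. Equivalent structures have equal scores, since Gibbs' inequality gives $\score(G)=\max_{Q\in\cP(G)}\E\log Q(\mathbf{X})$.

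\section{The Naive Algorithm}\label{sec:naive}

Let $\hat H(f)$ be the plug-in estimate of $H(f)$, computed from the samples that reveal all the variables of $f$ (and zero if there are none). Let $\escore(G):=-\sum_{f\in G}\hat H(f)$. The next lemma is proved in Appendix~\ref{ap:entropy}.

\begin{lemma}\label{lem:entropy}
If $\hat H(f)$ is computed from $s\geq1$ i.i.d.\ samples, then with probability at least $1-\delta$,
\[
|\hat H(f)-H(f)|\leq \frac{M^{k+1}}{s}+\log(es)\sqrt{\frac{2\log(4/\delta)}{s}}.
\]
\end{lemma}

For $0<a<\log M$, let $N(a,\delta)$ be the least integer from which on this bound is at most $a$, so that $N(a,\delta)=\widetilde\Theta(\log(1/\delta)/a^2)$. For $a\geq\log M$ no samples are needed, and we set $N(a,\delta):=0$. The function $N$ is non-increasing in both arguments.

The baseline of BS observes every $(k+1)$-set $N(\epsilon/(2d),\delta/|\cF|)$ times and maximizes $\escore$. For $\epsilon\leq d\log M$, its sample size is
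\begin{equation}\label{eq:naive}
\binom{d}{k+1}N\left(\frac{\epsilon}{2d},\frac{\delta}{|\cF|}\right)=\widetilde\Theta\left(\frac{d^{k+3}}{\epsilon^2}\,k\log(1/\delta)\right).
\end{equation}

\section{The Interactive Algorithm: \alg}\label{sec:alg}

The algorithm receives $\epsilon>0$, $\delta\in(0,1)$ and an initial accuracy $\epsilon_1\geq\epsilon$. Put
\[
T:=\lceil\log_2(2d\epsilon_1/\epsilon)\rceil,\qquad n(a):=N\left(\frac a2,\frac{\delta}{(T+d)|\cF|}\right).
\]
It maintains a \emph{level} $a$ and a set $\Acc$ of accepted families. At every moment, $U$ is the set of variables with no accepted family, $u:=|U|$, and $L$ is the following set of structures:
\[
L:=\Big\{G\supseteq\Acc \;\Big|\; \escore(G)\geq\max_{G'\supseteq\Acc}\escore(G')-ua\Big\}.
\]
A family $f$ is \emph{acceptable} if every $G\in L$ is equivalent to a structure containing $\Acc\cup\{f\}$. The call $\Obs(a)$ samples each $(k+1)$-set that meets $U$ until it has been observed at least $n(a)$ times in total.

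\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1:} \alg
\begin{enumerate}
\item Set $\Acc\leftarrow\emptyset$ and $a\leftarrow\epsilon_1$.
\item While $ua>\epsilon$, perform a \emph{round}:
\begin{enumerate}
\item Call $\Obs(a)$.
\item While some acceptable family has its child in $U$, add one such family to $\Acc$.
\item Set $a\leftarrow a/2$.
\end{enumerate}
\item If $u>0$, call $\Obs(\epsilon/u)$.
\item Return a structure $\hat G\supseteq\Acc$ with the largest $\escore$.
\end{enumerate}
\end{minipage}}
\end{center}

This is the acceptance rule of BS in different notation: their list $L_j$ consists of the equivalence classes that meet $L$. Apart from the input $\epsilon_1$, only the confidence parameter differs. BS use $\delta/(T|\cF|)$ in the rounds, and a value at least as large in step~3. We have $T+d$ in place of $T$ because the level in step~3 depends on the data. Our sample bounds hold with either choice, as noted after their proof.

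\section{Correctness of \alg}\label{sec:correct}

\begin{theorem}\label{thm:correct}
For every distribution, \alg\ draws at most $\binom{d}{k+1}n(\epsilon/d)$ samples, and $\score(\hat G)\geq\score^*-\epsilon$ with probability at least $1-\delta$.
\end{theorem}

We first fix the good event. Every call to $\Obs$ has a level of at least $\epsilon/u\geq\epsilon/d$. Its level is therefore one of the at most $T+d$ numbers $2^{1-t}\epsilon_1$ ($t\in[T]$) and $\epsilon/j$ ($j\in[d]$). Draw in advance an i.i.d.\ sequence of samples for each $(k+1)$-set, to be read in order. Let $\hat H_a(f)$ be the estimate obtained from the first $n(a)$ samples of each set containing the variables of $f$. Let $\eta$ be the event that $|\hat H_a(f)-H(f)|\leq a/2$ for all families $f$ and all possible levels $a$. By a union bound, $\eta$ has probability at least $1-\delta$.

A set that meets $U$ has taken part in every call so far. Hence the current estimate of a family with a child in $U$ is $\hat H_{b}(f)$, where $b$ is the smallest level used so far. A structure containing $\Acc$ consists of $\Acc$ and $u$ such families. Thus, on $\eta$, at any time after a call $\Obs(a)$,
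\begin{equation}\label{eq:diff}
\big|\big(\escore(G)-\escore(G')\big)-\big(\score(G)-\score(G')\big)\big|\leq ua
\qquad\text{for all structures }G,G'\supseteq\Acc.
\end{equation}

\begin{lemma}\label{lem:invariant}
On $\eta$, some optimal structure contains $\Acc$ at all times. Throughout step~2(b), the set $L$ contains every such structure, and all its members have score at least $\score^*-2ua$.
\end{lemma}

\begin{proof}
The first claim holds at the start. Suppose that $G^*\supseteq\Acc$ is optimal at some point in step~2(b). By Eq.~(\ref{eq:diff}), $\escore(G)-\escore(G^*)\leq ua$ for every $G\supseteq\Acc$, so $G^*\in L$. Every $G\in L$ satisfies $\escore(G^*)-\escore(G)\leq ua$, and hence $\score^*-\score(G)\leq2ua$. If $f$ is accepted next, then $G^*\in L$ is equivalent to a structure containing $\Acc\cup\{f\}$, and that structure is again optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
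The sample bound holds since all calls have level at least $\epsilon/d$. On $\eta$, an optimal $G^*$ contains the final $\Acc$. If $u=0$, then $\hat G=G^*$. Otherwise $\escore(\hat G)\geq\escore(G^*)$, and Eq.~(\ref{eq:diff}) with $a=\epsilon/u$ gives $\score(\hat G)\geq\score^*-\epsilon$.
\end{proof}

\section{The Sample Complexity of \alg}\label{sec:sample}

\begin{definition}[BS]\label{def:stable}
Let $\gamma>0$ and $V\subseteq[d]$. The distribution of $\mathbf{X}$ is \emph{$(\gamma,V)$-stable} if:
\begin{enumerate}
\item[(i)] no structure with score at least $\score^*-\gamma$ has an edge entering $V$ from outside;
\item[(ii)] among the structures on $V$, one equivalence class outscores every other by more than $\gamma$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let the distribution be $(\gamma,V)$-stable, and let $v:=|V|$. With probability at least $1-\delta$, \alg\ returns a structure with score at least $\score^*-\epsilon$ after drawing at most
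\begin{equation}\label{eq:explicit}
2v^{k+1}\,n\left(\min\left\{\epsilon_1,\frac{\gamma}{4d}\right\}\right)+2(d-v)d^k\,n\left(\frac{\epsilon}{2(d-v)}\right)
\end{equation}
samples, where the second term is zero if $v=d$. For $\epsilon_1=\max\{\epsilon,\log M\}$, this is bounded as in Eq.~(\ref{eq:main}). If in addition $v=d-O(1)$ and $\epsilon=O(\gamma d^{-3/2})$, it is smaller than the sample size of the naive algorithm by a factor of $\widetilde\Omega(d^3)$.
\end{theorem}

The proof rests on one lemma.

\begin{lemma}\label{lem:early}
Let the distribution be $(\gamma,V)$-stable. On $\eta$, every round with level $a\leq\gamma/(2d)$ ends with $U\cap V=\emptyset$.
\end{lemma}

\begin{proof}
Consider the moment when step~2(b) stops, and take any $G\in L$. Write $G=G_V\cup F$, where $G_V$ holds the families with a child in $V$ and $F$ holds the rest. By Lemma~\ref{lem:invariant}, $\score(G)\geq\score^*-\gamma$, so by (i), $G_V$ is a structure on $V$. For every structure $K$ on $V$, the union $K\cup F$ is also a structure, since none of its edges enters $V$ from outside. Therefore
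\[
\score(K)-\score(G_V)=\score(K\cup F)-\score(G)\leq\score^*-\score(G)\leq\gamma .
\]
By (ii), $G_V$ lies in the best class on $V$.

Fix one member $G^\circ$ of $L$. We have shown that $\cP(G_V)=\cP(G^\circ_V)$ for every $G=G_V\cup F$ in $L$. By the definition of a model,
\[
\cP(K\cup F)=\Big\{Q(x_V)\prod_{\langle i,\Pi\rangle\in F}q_i(x_i\mid x_\Pi)\;\Big|\;Q\in\cP(K),\ q_i\text{ conditional distributions}\Big\},
\]
which depends on $K$ only through $\cP(K)$. So $G$ is equivalent to $G^\circ_V\cup F$. This structure contains $G^\circ_V$, and it contains $G\cap G^\circ\supseteq\Acc$. Hence every family in $G^\circ_V$ is acceptable. Since step~2(b) has stopped, none of them has its child in $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\eta$. The score guarantee was shown in Section~\ref{sec:correct}. Say that a call to $\Obs$ is \emph{early} if $u>2(d-v)$ when it is made, and \emph{late} otherwise. Calls whose levels are all at least $b$ together draw at most $n(b)$ samples of each set.

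Late calls have level at least $\epsilon/u\geq\epsilon/(2(d-v))$. They sample only sets that meet $U$ at the first late call, and there are at most $2(d-v)d^k$ of these. This gives the second term of Eq.~(\ref{eq:explicit}).

At an early call, $U$ meets $V$. Either this is the first call, with level $\epsilon_1$, or by Lemma~\ref{lem:early} the preceding round had level above $\gamma/(2d)$. The level drops by at most a factor of two between calls; for step~3 this is the exit condition of the loop. So early calls have level at least $\min\{\epsilon_1,\gamma/(4d)\}$. If there is an early call, then $d>2(d-v)$, that is, $d<2v$. The number of $(k+1)$-sets is then at most $(2v)^{k+1}/(k+1)!\leq2v^{k+1}$. This gives the first term.

Now let $\epsilon_1=\max\{\epsilon,\log M\}$. If $v=0$, the first term vanishes. If $v>0$, then $\gamma<d\log M$: otherwise all scores are within $\gamma$ of each other, so (i) forces $V=[d]$ and (ii) fails. The minimum in Eq.~(\ref{eq:explicit}) is therefore $\gamma/(4d)$, and substituting $n(a)=\widetilde O(k\log(1/\delta)/a^2)$ gives Eq.~(\ref{eq:main}). Finally, the ratio of Eq.~(\ref{eq:main}) to Eq.~(\ref{eq:naive}) is
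\[
\widetilde O\left(\frac{\epsilon^2}{\gamma^2}+\frac{(d-v)^3}{d^3}\right),
\]
which is $\widetilde O(d^{-3})$ when $v=d-O(1)$ and $\epsilon=O(\gamma d^{-3/2})$.
\end{proof}

The sample count uses the accuracy of the estimates only at the at most $T$ levels of the rounds. It is therefore also valid with the confidence parameters of BS, whose sample sizes are at most $n(a)$. For the printed value $\epsilon_1=\epsilon$, Eq.~(\ref{eq:explicit}) gives Eq.~(\ref{eq:main}) whenever $\epsilon\geq\gamma/(4d)$. For smaller $\epsilon$, it gives $v^{k+1}/\epsilon^2$ in place of $d^2v^{k+1}/\gamma^2$. The following example shows that this loss is real.

\paragraph{The theorem fails for $\epsilon_1=\epsilon$.}
Let $k=1$, let $X_1$ be a fair bit, and obtain $X_{i+1}$ by flipping $X_i$ independently with probability $1/4$. The mutual information $I_r$ of two variables at distance $r$ is positive and strictly decreasing in $r$. A structure has at most $d-1$ edges, and its score is $-d\log2+\sum I_{|i-j|}$, summed over its edges $(i,j)$. The optimal structures are thus the orientations of the path $1,\ldots,d$ away from a root. They share one model, the Markov chains along the path, and every other structure loses at least $I_1-I_2$. So the distribution is $(\gamma,[d])$-stable for the constant $\gamma=(I_1-I_2)/2$.

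Fix $\delta$ and take $\epsilon=\gamma d^{-3/2}$. Then Eq.~(\ref{eq:main}) is $\widetilde O(d^4)$ and Eq.~(\ref{eq:naive}) is $\widetilde\Theta(d^7)$. With $\epsilon_1=\epsilon$, the first round draws $\Omega(d^2/\epsilon^2)=\Omega(d^5)$ samples, for our function $N$ as well as for that of BS. This contradicts both the bound and the improvement factor.

\section{A Class of Stable Distributions}\label{sec:class}

BS obtain stable distributions with $v=d-2$ by adding a noisy copy of one variable. Let $V:=[d-2]$, $Y:=X_{d-1}$ and $Z:=X_d$. Their construction has the following properties, which are all that we use.
\begin{enumerate}
\item[(I)] Among the structures on $[d-1]$, one class has the best score $\score_1$, and every other class has score at most $\score_1-\beta$.
\item[(II)] $Y$ has no children in any structure of the best class.
\item[(III)] $Z$ is independent of $X_V$ given $Y$, and both $H(Y\mid Z)$ and $H(Z\mid Y)$ are at most $\lambda$.
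\end{enumerate}

\begin{theorem}\label{thm:class}
Such a distribution is $(\gamma,V)$-stable for every $0<\gamma<\beta-2\lambda$.
\end{theorem}

Theorem~12 of BS gives this for $\gamma\leq\beta-3d\lambda$. Its proof moves the children of $Z$ to $Y$, checks acyclicity by cases, and pays $3\lambda$ per child. We merge the two nodes instead. Acyclicity is then immediate, and by data processing the children cost nothing.

\begin{proof}
For (i), let $G$ be a structure in which $Y$ or $Z$ has a child in $V$. In a topological order of $G$, let $W$ be the earlier of $Y$ and $Z$. Its parent set $\Pi$ lies in $V$. Replace both nodes by a single node $Y$ at the position of $W$, with parents $\Pi$ and with all the children that either node had in $V$. All edges still point forward and no in-degree grows. The result $G'$ is thus a structure on $[d-1]$ in which $Y$ has a child, so $\score(G')\leq\score_1-\beta$.

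No family with a child $i\in V$ gains entropy, since (III) gives $H(X_i\mid X_A,Y)=H(X_i\mid X_A,Y,Z)$ for all $A\subseteq V$. The merged family has entropy $H(Y\mid X_\Pi)\leq H(W\mid X_\Pi)+H(Y\mid W)\leq H(W\mid X_\Pi)+\lambda$, and the deleted family had nonnegative entropy. Hence $\score(G)\leq\score(G')+\lambda$. Attaching $Z$ as a child of $Y$ to a best structure on $[d-1]$ shows that $\score^*\geq\score_1-\lambda$. Together these give $\score(G)\leq\score^*-\beta+2\lambda<\score^*-\gamma$.

For (ii), write a best structure on $[d-1]$ as $K_1\cup\{f\}$, where $f$ is the family of $Y$. By (II), $K_1$ is a structure on $V$. If a structure $K$ on $V$ has $\score(K)\geq\score(K_1)-\gamma$, then $\score(K\cup\{f\})>\score_1-\beta$. By (I), $\cP(K\cup\{f\})=\cP(K_1\cup\{f\})$, and summing out $Y$ gives $\cP(K)=\cP(K_1)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The saving of \alg\ comes from one property: all nearly optimal structures induce the same model on $V$, so their families on $V$ are interchangeable. The explicit bound in Eq.~(\ref{eq:explicit}) uses no property of the estimator beyond a valid non-increasing sample size $N$, so any sharper entropy estimate improves it directly. Our analysis concerns samples only, and the computational cost of a round is the same as in BS.

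\appendix

\section{Convergence of the plug-in estimator}\label{ap:entropy}

We use the inequality of \citet{McD89}: if changing one of $s$ independent arguments changes a function by at most $c$, then the function deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(sc^2))$.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $p$ be a distribution with support size $m$, and let $\hat p$ be the empirical distribution of $s$ draws from it. Using $\log x\leq x-1$,
\[
0\leq H(p)-\E H(\hat p)=\E\,\mathrm{KL}(\hat p\,\|\,p)\leq\sum_z\frac{\operatorname{Var}(\hat p_z)}{p_z}=\frac{m-1}{s}.
\]
By concavity, the increment of $-x\log x$ over a subinterval of $[0,1]$ of length $1/s$ lies between $-1/s$ and $(\log s)/s$. Changing one draw changes $H(\hat p)$ by a difference of two such increments, hence by at most $\log(es)/s$. So with probability at least $1-\delta/2$,
\[
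|H(\hat p)-\E H(\hat p)|\leq\log(es)\sqrt{\frac{\log(4/\delta)}{2s}}.
\]
For $f=\langle i,\Pi\rangle$ we have $H(f)=H(X_i,X_\Pi)-H(X_\Pi)$, and the same identity holds for the plug-in estimates. Apply the two displays to both terms. The two biases lie in $[0,M^{k+1}/s]$, so they differ by at most $M^{k+1}/s$. Adding the two deviations proves the lemma.
\end{proof}

\end{document}
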